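# A Short Proof of the Randomized Quasi-Monte Carlo Rate for Point Singularities

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f$ on $[0,1]^d$ have a singularity of order $A\in(0,d)$ at an interior point, with matching growth bounds on its mixed first partial derivatives. Owen proved that randomized quasi-Monte Carlo integrates $f$ with expected error $O(n^{(-1+\epsilon)(d-A)/d})$, provided that each sample point is uniform and the star discrepancy has an almost sure $O(n^{-1+\epsilon})$ bound. This article proves that theorem, under the same hypotheses, from the fundamental theorem of calculus and Fubini's theorem. The integrand is written as a superposition of indicators of boxes with one corner at the singularity, and the rate comes from one elementary integral. The proof uses no approximation of $f$, no notion of variation, and no Koksma-Hlawka inequality. For $A<d/2$ it also gives the same rate for the root mean square error.

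## 1 Introduction

Quasi-Monte Carlo (QMC) methods approximate an integral by an average,

$$I=\int_{[0,1]^d}f(x)\,dx,\qquad \hat I=\frac1n\sum_{i=1}^n f(x_i),$$

using points with a small star discrepancy $D_n^*$. We speak of *randomized QMC points* when each $x_i$ has the $U[0,1]^d$ distribution and, for every $\epsilon>0$, there is a constant $D_\epsilon<\infty$ with

$$\Pr\bigl(D_n^*\le D_\epsilon n^{-1+\epsilon}\bigr)=1\quad\text{for all } n\ge1. \tag{1}$$

The Koksma-Hlawka inequality bounds $|\hat I-I|$ by $D_n^*$ times the Hardy-Krause variation of $f$, which is infinite for unbounded $f$. Owen (2006b, Theorem 1) nevertheless obtained the rate

$$E(|\hat I-I|)=O\bigl(n^{(-1+\epsilon)(d-A)/d}\bigr) \tag{2}$$

for randomized QMC points, when $f$ and its mixed first partial derivatives grow no faster than one would expect from $\|x-z\|^{-A}$. Here $0<A<d$, and the point $z\in(0,1)^d$ may be unknown.

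The purpose of this article is to give a short and self-contained proof of (2). Section 2 describes earlier work and the ideas borrowed from it. Section 3 shows the method on a one dimensional example, and Section 4 fixes notation. Section 5 contains the proof, followed by a bound on moments of order $q<d/A$. Section 6 compares the proof with those based on approximating $f$.

## 2 Literature

Sobol' (1973) treated integrands that blow up on the lower boundary of the cube, using points that stay away from that boundary. Owen (2006a) obtained rates for boundary singularities by means of Sobol's low variation extension. This replaces $f$, near the singular set, by a function $\widetilde f$ of finite variation.

Owen (2006b) carried that method to an interior point $z$. He removes a ball of radius $\eta$ around $z$ and extends $f$ into the ball separately in each of $2^d$ orthants. Three lemmas control $f-\widetilde f$ and the variation of $\widetilde f$, including the jumps between orthants. The Koksma-Hlawka inequality and a choice of $\eta$ then give (2). We know of no other published proof of that theorem.

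Much later work also compares $f$ with a function of finite variation. Basu & Owen (2016) study a singularity along a diagonal, and He (2018) combines boundary singularities with discontinuities. For unbounded integrands on $\mathbb R^d$, Ouyang, Wang & He (2023) replace the extension by a smoothed projection, and Du & He (2025) use a projection to bound higher moments of the error. Liu (2024) takes a different route to boundary singularities, through a spectral analysis of specific randomized rules.

Our starting point is classical. Hlawka (1961) and Zaremba (1968) expressed the quadrature error as a sum of integrals of local discrepancy against mixed derivatives. Local discrepancy anchored at an interior point, and its connection to integration, are also known; see Novak & Woźniakowski (2010) and Novak & Pillichshammer (2026). Lemma 1 below is an identity of this type, anchored at the singularity. To prove it we expand $f$ from the outer vertex of each orthant, as Owen (2006b) does before forming his extension. The two bounds combined in Lemma 2 are standard. For the first, see Niederreiter (1992). The second is the $L^1$ bound on the error operator, used for instance by Owen & Rudolf (2020). The contribution here is the observation that these two bounds, applied inside the identity, make any approximation of $f$ unnecessary.

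## 3 Use of Boxes Anchored at the Singularity

Consider $f(x)=x^{-A}$ on $(0,1]$ with $0<A<1$. Let $\Delta(y)$ be the quadrature error for the indicator of $[0,y]$. Then

$$f(x)=1+\int_0^1 Ay^{-A-1}1_{x\le y}\,dy,\qquad\text{and so}\qquad \hat I-I=\int_0^1 Ay^{-A-1}\Delta(y)\,dy.$$

Inserting $|\Delta(y)|\le D_n^*$, as in the proof of Koksma's inequality, leaves a divergent integral. For uniform $x_i$, however, a short interval seldom contains a point, and $E(|\Delta(y)|)\le 2y$. The smaller of the two bounds gives a convergent integral, of order $E(D_n^*)^{1-A}$.

The same thing happens in $d$ dimensions when every box has a corner at the singularity. The boxes that carry large weights are then the ones with small volume.

## 4 Notation

Components of $x\in\mathbb R^d$ are written $x^j$, and $\|x\|=\max_j|x^j|$. The closed axis-parallel box with opposite corners $x$ and $y$ is $\mathrm{rect}[x,y]$. The star discrepancy is

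$$D_n^*=\sup_{b\in[0,1]^d}\Bigl|\frac1n\sum_{i=1}^n1_{x_i\in[0,b)}-\mathrm{Vol}([0,b))\Bigr|\in(0,1].$$

For $u\subseteq\{1,\dots,d\}$, the derivative $\partial^uf$ is taken once in each $x^j$ with $j\in u$, and $\partial^\emptyset f=f$. We differentiate in increasing order of $j$, and one-sidedly on the boundary of the cube.

A *face* $F$ of $[0,1]^d$ is obtained by leaving the coordinates in some set $u$ free and fixing each of the others at $0$ or $1$. There are $3^d$ faces, counting the vertices and the cube itself. We write $\partial^F$ for $\partial^u$. The integral $\int_F\cdots dy$ is over the free coordinates, and it means evaluation when $F$ is a vertex.

Given $z\in(0,1)^d$, we put $\sigma_F(y)=\prod_{j\in u}\operatorname{sign}(z^j-y^j)$ and define the local discrepancy anchored at $z$ by

$$\Delta(y)=\frac1n\sum_{i=1}^n1_{x_i\in\mathrm{rect}[z,y]}-\mathrm{Vol}(\mathrm{rect}[z,y]),\qquad y\in[0,1]^d. \tag{3}$$

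Note that $\mathrm{Vol}(\mathrm{rect}[z,y])\le\|y-z\|^d$.

## 5 Integrable Point Singularities

### 5.1 Growth conditions

We assume that there are $z\in(0,1)^d$, $0<A<d$ and $B<\infty$ such that $\partial^uf(x)$ exists and satisfies

$$|\partial^uf(x)|\le B\|x-z\|^{-A-|u|} \tag{4}$$

for all $u\subseteq\{1,\dots,d\}$ and all $x\ne z$ in $[0,1]^d$. Owen states this condition with $\|\cdot\|_p$ for some $1\le p<\infty$. His condition implies (4), because $\|x\|\le\|x\|_p$.

The derivatives need not be continuous. Away from $z$, the function $f$ has locally bounded first partial derivatives and so is continuous. Each $\partial^uf$ is then Borel measurable, as an iterated limit of difference quotients. We use the fundamental theorem of calculus only for differentiable functions with a bounded derivative, where it holds because they are Lipschitz.

### 5.2 The expected error

**Lemma 1.** *Let $f$ satisfy (4), and let $x_1,\dots,x_n\in[0,1]^d$ have $x_i^j\ne z^j$ for all $i$ and $j$. Then, summing over all faces of the cube,*

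$$\hat I-I=\sum_F\int_F\sigma_F(y)\,\partial^Ff(y)\,\Delta(y)\,dy. \tag{5}$$

*Proof:* Fix $x\in[0,1]^d$ with $x^j\ne z^j$ for all $j$. Let $c$ be the vertex with $c^j=1$ if $x^j>z^j$ and $c^j=0$ otherwise. For $y\in[0,1]^d$,

$$y\in\mathrm{rect}[x,c]\iff x\in\mathrm{rect}[z,y]. \tag{6}$$

The compact box $\mathrm{rect}[x,c]$ does not contain $z$, so every $\partial^uf$ is bounded on it. Apply the fundamental theorem of calculus, in the form

$$g(x^j)=g(c^j)+\int_{\mathrm{rect}[x^j,c^j]}\operatorname{sign}(z^j-y^j)\,g'(y^j)\,dy^j,$$

for $j=1,\dots,d$ in turn. This expresses $f(x)$ as the sum, over the faces $F$ containing $c$, of the integral of $\sigma_F\,\partial^Ff$ over $F\cap\mathrm{rect}[x,c]$. The other faces do not meet $\mathrm{rect}[x,c]$. Hence, by (6),

$$f(x)=\sum_F\int_F\sigma_F(y)\,\partial^Ff(y)\,1_{x\in\mathrm{rect}[z,y]}\,dy. \tag{7}$$

Averaging (7) over the $x_i$ and subtracting its integral over $x$ gives (5). Fubini's theorem applies because $|\partial^Ff(y)|\,\mathrm{Vol}(\mathrm{rect}[z,y])$ is integrable on each face. It is bounded on the boundary faces, and on the cube itself it is at most $B\|y-z\|^{-A}$ with $A<d$. $\square$

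**Lemma 2.** *Let each $x_i\sim U[0,1]^d$, and put $D=E(D_n^*)$. Then for all $y\in[0,1]^d$,*

$$E(|\Delta(y)|)\le2^d\min\bigl(D,\|y-z\|^d\bigr).$$

*Proof:* Outside a null set, the indicator of $\mathrm{rect}[z,y]$ is, by inclusion-exclusion, a signed sum of $2^d$ indicators of boxes $[0,b)$. Thus $|\Delta(y)|\le2^dD_n^*$ almost surely. Also, both terms in (3) are nonnegative with mean $\mathrm{Vol}(\mathrm{rect}[z,y])$, so $E(|\Delta(y)|)\le2\|y-z\|^d$. $\square$

**Theorem 1.** *Let $f$ satisfy (4) with $z\in(0,1)^d$ and $0<A<d$. Let each $x_i\sim U[0,1]^d$, and put $D=E(D_n^*)$. Then*

$$E(|\hat I-I|)\le C\,D^{1-A/d},$$

*where $C$ depends only on $d$, $A$, $B$ and $z$. In particular, if (1) holds, then for every $\epsilon>0$,*

$$E(|\hat I-I|)=O\bigl(n^{(-1+\epsilon)(d-A)/d}\bigr).$$

*Proof:* Put $a=A/d\in(0,1)$. Lemma 1 applies almost surely, so Lemma 2 gives

$$E(|\hat I-I|)\le2^d\sum_F\int_F|\partial^Ff(y)|\min\bigl(D,\|y-z\|^d\bigr)\,dy.$$

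The boundary faces lie at a positive distance from $z$, so (4) bounds $|\partial^Ff|$ on them by a constant. Their integrals are therefore at most a constant times $D\le D^{1-a}$.

For $F=[0,1]^d$, apply (4) and substitute $t=\|y-z\|^d$. The set $\{y\in\mathbb R^d:\|y-z\|^d\le t\}$ has volume $2^dt$, so this integral is at most

$$2^dB\int_0^\infty t^{-1-a}\min(D,t)\,dt=2^dB\Bigl(\frac1{1-a}+\frac1a\Bigr)D^{1-a}.$$

This proves the first claim. The second follows because (1) gives $D\le D_\epsilon n^{-1+\epsilon}$. $\square$

That completes the proof of Owen's theorem. His comparison with the Monte Carlo rate follows on taking $\epsilon$ small.

**Corollary 1.** *If $f$ satisfies (4) with $A<d/2$, then randomized QMC points give $E(|\hat I-I|)=o(n^{-1/2})$.*

Several singularities are handled by linearity. Suppose that $|\partial^uf(x)|\le B\sum_{\ell=1}^L\|x-z_\ell\|^{-A_\ell-|u|}$ for all $u$, away from distinct interior points $z_1,\dots,z_L$, where $0<A_\ell<d$. Choose smooth functions $\phi_\ell$ that sum to one, with $\phi_\ell$ vanishing near every $z_k$ for $k\neq\ell$. Then $\phi_\ell f$ equals $f$ near $z_\ell$, and by the product rule its mixed derivatives are bounded elsewhere. So $\phi_\ell f$ satisfies (4) at $z_\ell$ with exponent $A_\ell$, and (2) holds for $f$ with $A=\max_\ell A_\ell$.

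### 5.3 Higher moments

A little more calculation bounds higher moments of the error, with a constant that does not depend on $z$.

**Theorem 2.** *Let $f$ satisfy (4) with $z\in(0,1)^d$ and $a=A/d\in(0,1)$. Let each $x_i\sim U[0,1]^d$, and suppose that $D_n^*\le\delta$ almost surely for a constant $\delta$. Then for $1\le q<d/A$,*

$$E(|\hat I-I|^q)^{1/q}\le8^dB\Bigl(1+\frac1{a(1-qa)}\Bigr)\delta^{1-a}.$$

*Proof:* Since $|\Delta(y)|\le2^d\delta$ almost surely, Lemma 2 gives

$$E(|\Delta(y)|^q)^{1/q}\le2^d\delta^{1-1/q}\min\bigl(\delta,\|y-z\|^d\bigr)^{1/q}.$$

Let $h(t)=\delta^{1-1/q}\min(\delta,t)^{1/q}\,t^{-a}$ for $t>0$. Because $0<a<1/q$,

$$\sup_{t>0}h(t)=\delta^{1-a}\qquad\text{and}\qquad\int_0^\infty h(t)\,\frac{dt}t=\frac{\delta^{1-a}}{a(1-qa)}.$$

Minkowski's integral inequality, applied to (5), yields

$$E(|\hat I-I|^q)^{1/q}\le2^dB\sum_F\int_Fh(\|y-z\|^d)\,\|y-z\|^{-\dim F}\,dy.$$

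Let $F$ have dimension $k$ and distance $m$ from $z$. On $F$ we have $\|y-z\|=\max(m,r)$, where $r$ is the largest $|y^j-z^j|$ among the free coordinates, and $r=0$ for a vertex. The part of $F$ with $r\le m$ has measure at most $(2m)^k$, so it contributes at most $2^k\delta^{1-a}$ to the integral. The rest contributes at most

$$2^kk\int_0^\infty h(r^d)\,\frac{dr}r=\frac{2^kk}{d}\int_0^\infty h(t)\,\frac{dt}t\le\frac{2^k\delta^{1-a}}{a(1-qa)}.$$

There are $\binom dk2^{d-k}$ faces of dimension $k$, so $\sum_F2^{\dim F}=4^d$, and the result follows. $\square$

When $A<d/2$ we may take $q=2$. For randomized QMC points, the rate (2) and Corollary 1 then hold for the root mean square error as well.

## 6 Discussion

Most of the work in the original proof goes into building $\widetilde f$ and bounding its variation. That part could be shortened by taking $\widetilde f$ to be $f$ times a smooth cutoff. One would still need the Koksma-Hlawka inequality, a bound on variation in terms of derivatives, estimates for the derivatives of the product, a bound on the truncation error, and a choice of radius.

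None of these steps appears above, and none has been moved into a cited result. The proof of Theorem 1 is essentially the usual proof of the Koksma-Hlawka inequality for smooth functions, with two changes. The boxes are anchored at $z$, and the expectation is taken box by box. The radius $\eta\propto n^{(-1+\epsilon)/d}$ that Owen selects shows up only as the distance from $z$ at which the two bounds of Lemma 2 cross.

The anchor $z$ enters the analysis alone. The sample points do not depend on it, so the location of the singularity may remain unknown.
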